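\documentclass{amsart}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage{float, algorithm, algpseudocode}
\usepackage{enumitem}
\allowdisplaybreaks

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title[Splitting without paramonotonicity or weak continuity]{A strongly convergent splitting algorithm for fixed points and equilibrium problems without paramonotonicity or weak continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We look for a common point of the fixed point set of a nonexpansive mapping and the solution set of a pseudo-monotone equilibrium problem in a Hilbert space, the bifunction being a finite sum. Muu and Le gave a splitting algorithm for this problem, whose weak convergence rests on paramonotonicity, weak upper semicontinuity and bounded subgradients. We give an algorithm with subproblems of the same number and type which converges in norm to the solution nearest to the starting point, without paramonotonicity. If the feasible set has nonempty relative interior, or if the hypotheses on the bifunction hold on an open convex set containing it, the other two requirements disappear as well. It is then enough that the bifunction be upper sign continuous along segments, as in the existence theory. The key step shows, by the uniform boundedness principle, that normalized subgradients detect every weak limit which is not a solution.
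\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $\HH$. We write $P_C$ for the metric projection onto $C$ and $\wto$ for weak convergence. For a real bifunction $f$ vanishing on the diagonal, the equilibrium problem reads
\begin{equation*}
\text{Find } x \in C \text{ such that } f(x, y) \geq 0 \text{ for all } y \in C. \tag{$EP$}
\end{equation*}
This inequality goes back to Nikaid\^o and Isoda \cite{NI1955} and Fan \cite{F1972}. It includes convex minimization, variational inequalities and Nash games \cite{BCPP2013, BO1994}. When $f$ is pseudo-monotone, the existence theory asks very little of the first variable. Upper semicontinuity along segments suffices \cite{BS1996}, and so does the weaker property of upper sign continuity \cite{BP2005, H2003}. Convergence theorems for algorithms usually ask for much more.

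Muu and Le \cite{ML2018} sought a solution of $(EP)$ which is fixed by a nonexpansive mapping $T$, with $f = f_1 + f_2$. One iteration of their method takes a subgradient of each $f_i$, solves one strongly convex program for each $f_i$, and evaluates $T$ once. Their theorem asserts weak convergence when $f$ is pseudo-monotone, paramonotone, and weakly upper semicontinuous in its first variable. Its proof also uses boundedness of the subgradients, which is in fact an additional hypothesis (Remark \ref{RemML}).

Paramonotonicity is the standard assumption for subgradient methods of this kind \cite{AM2014, SS2011, YM2019}. For \emph{monotone} problems it can be avoided by ergodic averaging \cite{MDL2018}, by iterative regularization \cite{B1974}, or by solving an equilibrium subproblem at each step \cite{TT2007}. For pseudo-monotone problems one uses extragradient steps with a Lipschitz type condition or a linesearch. Vuong, Strodiot and Nguyen \cite{VSN2015} obtained strong convergence in this way for jointly weakly continuous $f$. Under the same continuity, the linesearch methods in \cite{DHF2020, DK2016} need only a solution of the Minty problem, but they project onto a growing family of half spaces. For pseudo-monotone and quasimonotone variational inequalities one typically assumes Lipschitz continuity together with sequential weak continuity \cite{LY2020, V2018}; see \cite{WLY2025} for recent relaxations. In finite dimension, upper semicontinuous multivalued problems can be treated by the inner loops of combined relaxation methods \cite{K2001}. Finally, Djafari Rouhani and Mohebbi \cite{DM2026} have announced a proximal-type method which needs neither monotonicity nor weak continuity. Only their abstract is known to us.

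In this paper we give a splitting algorithm for $f = f_1 + \cdots + f_m$ and prove its convergence in Theorem \ref{Main}. It has the following features.

$\bullet$ An iteration uses one subgradient and one strongly convex program for each component, and one value of $T$. There is no linesearch or inner loop, and only three vectors are kept between iterations. The programs may all be replaced by a single projection onto $C$.

$\bullet$ The iterates converge in norm to the projection of the starting point onto the solution set. Paramonotonicity is not needed, whatever the set $C$.

$\bullet$ Suppose that $C$ has nonempty relative interior, or that the hypotheses on $f$ hold on an open convex set containing $C$. Then the only continuity needed in the first variable is upper sign continuity, and no bound on the subgradients is needed. In particular, $f(\cdot, y)$ may be discontinuous in norm and locally unbounded.

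We know of no earlier subgradient, extragradient or splitting method that is proved to converge under the hypotheses of the last item, even when $T$ is the identity and $f$ comes from a pseudo-monotone hemicontinuous operator on $\HH$. If upper sign continuity is simply deleted, no deterministic method can succeed (Remark \ref{RemSign}).

Several ingredients are borrowed. The sweep through the components is that of \cite{ML2018}, and the anchor is due to Halpern \cite{H1967}. Damping oscillations by coupling the state to a second copy of itself appears, for continuous-time convex-concave saddle flows, in You and Mallada \cite{YM2020}. It is familiar in quasiconvex problems that a ball inside a sublevel set controls the normalized subgradient \cite{Ki2001}, \cite[Lemma 3.6]{YM2019}. Category arguments are classical for monotone operators \cite{R1969}, and continuity properties of pseudo-monotone operators up to positive scaling are studied in \cite{H2003}. Our main new tool, Proposition \ref{Angle}, controls the normalized subgradients along \emph{weakly} convergent sequences using only the signs of $f$.

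Section \ref{SecPrelim} collects definitions and two lemmas. Section \ref{SecAlg} states the problem and the algorithm and proves convergence. Section \ref{SecAppl} treats families of mappings, quasimonotone variational inequalities and quasiconvex bifunctions, and Section \ref{SecConcl} concludes.

\section{Preliminaries}\label{SecPrelim}

\begin{defi}
Let $D \subseteq \HH$ be convex. A bifunction $f : D \times D \to \R$ is called
\begin{itemize}[leftmargin = 0.5 in]
\item[(i)] monotone on $D$ if $f(x,y) + f(y,x) \leq 0$ for all $x, y \in D$;
\item[(ii)] pseudo-monotone on $D$ if, for $x, y \in D$, $f(x,y) \geq 0$ implies $f(y,x) \leq 0$, or equivalently, $f(y,x) > 0$ implies $f(x,y) < 0$;
\item[(iii)] paramonotone on $D$ with respect to $S \subseteq D$ if $p \in S$, $x \in D$ and $f(p,x) = f(x,p) = 0$ imply $x \in S$;
\item[(iv)] upper sign continuous on $D$ if, for $x, y \in D$,
\[
f(x + t(y-x), y) \geq 0 \ \text{ for all } t \in (0,1) \quad \implies \quad f(x,y) \geq 0.
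\]
\end{itemize}
\end{defi}

Property (iv) holds if each $f(\cdot, y)$ is upper semicontinuous on segments, and in particular if it is weakly upper semicontinuous. Properties (ii) and (iv) are preserved when $f(x,y)$ is multiplied by an arbitrary positive function of $x$.

The facts in the first lemma are standard (see e.g. \cite{BC2011}).

\begin{lem}\label{Standard}
\begin{itemize}[leftmargin = 0.5 in]
\item[(i)] If $a_1, \ldots, a_n \in \HH$, $t_i \geq 0$ and $\sum_i t_i = 1$, then
\[
\Big\| \sum_i t_i a_i \Big\|^2 = \sum_i t_i \|a_i\|^2 - \sum_{i<l} t_i t_l \|a_i - a_l\|^2.
\]
\item[(ii)] Let $\varphi : C \to \R$ be convex and lower semicontinuous, and let $a \in \HH$. Then $\varphi + \frac12 \| \cdot - a\|^2$ has a unique minimizer $z$ on $C$, and
\[
\|z - w\|^2 \leq \|a - w\|^2 - \|z - a\|^2 + 2\big(\varphi(w) - \varphi(z)\big) \quad \forall w \in C.
\]
\item[(iii)] Let $T : C \to C$ be nonexpansive. Then its fixed point set $\Fix(T)$ is closed and convex. If $u^n \in C$, $u^n \wto \bar x$ and $\|u^n - T(u^n)\| \to 0$, then $\bar x \in \Fix(T)$.
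\end{itemize}
\end{lem}

\begin{lem}\label{UBP}
Let $\{d^n\}$ be unit vectors in $\HH$ and $\{t_n\}$ real numbers. Suppose that for every $h \in \HH$ there are $s > 0$ and $n_0$, both depending on $h$, such that $t_n \geq s \langle d^n, h \rangle$ for all $n \geq n_0$. Then $\liminf_n t_n > 0$.
\end{lem}
\begin{proof}
Otherwise there are indices $n_1 < n_2 < \cdots$ with $t_{n_l} \leq 1/l$. For each $h$ we then have $\langle l\, d^{n_l}, h \rangle \leq 1/s$ for all large $l$. Applying this also to $-h$, we see that $\{\langle l\, d^{n_l}, h \rangle\}_l$ is bounded. By the uniform boundedness principle $\{l\, d^{n_l}\}_l$ is bounded, which contradicts $\|l\, d^{n_l}\| = l$.
\end{proof}

\section{The problem, the algorithm and its convergence}\label{SecAlg}

\subsection{The problem and some special cases}

Let $T : C \to C$ be nonexpansive. Let $D$ be a convex set with $C \subseteq D \subseteq \HH$; the choice $D = C$ is allowed. Let $f = f_1 + \cdots + f_m$, where $f_i : D \times D \to \R$ and $f_i(x,x) = 0$ for all $x \in D$. We study the problem
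\begin{equation*}
\text{Find } x^* \in C \text{ such that } T(x^*) = x^* \text{ and } f(x^*, y) \geq 0 \text{ for all } y \in C. \tag{$P$}
\end{equation*}
We denote the solution set of $(EP)$ by $S$, and that of $(P)$ by $\Omega = S \cap \Fix(T)$. Our assumptions are as follows.
\begin{itemize}[leftmargin = 0.5 in]
\item[(B1)] For each $i$ and each $x \in D$, the function $f_i(x, \cdot)$ is convex on $D$, and its restriction to $C$ is lower semicontinuous. For each $x \in C$ we are given a nonempty set $G_i(x)$ of subgradients, that is, of vectors $g \in \HH$ with
\[
f_i(x,y) \geq \langle g, y - x \rangle \quad \forall y \in D.
\]
\item[(B2)] $f$ is pseudo-monotone on $D$.
\item[(B3)] $f$ is upper sign continuous on $D$.
\item[(B4)] At least one of the following holds:
\begin{itemize}
\item[(a)] $C \cap \inte D \neq \emptyset$;
\item[(b)] $G := G_1 + \cdots + G_m$ is bounded on bounded subsets of $C$, and either $f(\cdot, y)$ is weakly upper semicontinuous on $C$ for each $y \in C$, or $f$ is monotone on $C$.
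\end{itemize}
\end{itemize}
Note that (B2)--(B4) impose nothing on the individual components. By (B1),
\begin{equation}\label{subgrad}
\langle g, y - x \rangle \leq f(x,y) \quad \text{for } x \in C,\ g \in G(x),\ y \in D.
\end{equation}
Here are three situations in which the assumptions hold.

\medskip
{\it 1. The setting of Muu and Le.} In \cite{ML2018}, each $f_i(x, \cdot)$ is convex and subdifferentiable on an open set containing $C$, the sum $f$ is pseudo-monotone on $C$, and $f(\cdot, y)$ is weakly upper semicontinuous. This gives (B1)--(B3) with $D = C$. If $\inte C \neq \emptyset$, then (B4)(a) holds. For arbitrary $C$, (B4)(b) holds as soon as the subgradients are bounded along bounded sequences, which is the property used in their proof.

\medskip
{\it 2. Feasible sets with nonempty relative interior.} Let (B1)--(B3) hold with $D = C$, and let $C$ have an interior point relative to its closed affine hull. After a translation this hull is a closed subspace $\HH_0$. Replacing $\HH$ by $\HH_0$, and each subgradient by its orthogonal projection onto $\HH_0$, we keep (B1)--(B3) and obtain (B4)(a). In particular, (B4) is no restriction in finite dimension.

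\medskip
{\it 3. Data defined on an open set.} If $D$ is open, then (B4)(a) holds for every $C$. For instance, let $F : \HH \to \HH$ be pseudo-monotone and hemicontinuous, that is, weakly continuous on segments. Then $f(x,y) = \langle F(x), y - x \rangle$ satisfies (B1)--(B4) with $m = 1$, $D = \HH$ and $G(x) = \{F(x)\}$.

For a concrete case, let $C = D = \ell^2$ with its standard basis $\{e_n\}$. Define the skew isometry $Q$ by $Qe_{2n-1} = e_{2n}$ and $Qe_{2n} = -e_{2n-1}$, and put $F(x) = \phi(x) Qx$. Then (B1)--(B4) hold for \emph{every} function $\phi : \ell^2 \to (0, \infty)$. Here $S = \{0\}$ and $f(0,x) = f(x,0) = 0$ for all $x$, so $f$ is not paramonotone. Even for the positive Lipschitz function
\[
\phi(x) = \inf_{n \geq 3} \big( \|x - e_1 - e_n\| + 1/n \big),
\]
weak upper semicontinuity fails. Indeed, $e_1 + e_n \wto e_1$ and $f(e_1 + e_n, -e_2) = -1/n$ for $n \geq 3$, while $f(e_1, -e_2) = -1$.

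\subsection{The algorithm and its convergence analysis}

The algorithm updates two points. The bifunctions act on $y^k$, while the mapping $T$ and the anchor $x^0$ act on $x^k$. At every step each point moves a little towards the other.

\begin{algorithm}[H]
\caption{A coupled splitting algorithm for $(P)$.}\label{Alg}
\begin{algorithmic}
\State \textbf{Initialization:} Pick $x^0 = y^0 \in C$, and $\alpha_k \in (0,1]$, $\beta_k \in (0, 1/6]$ with
\[
\alpha_k \to 0, \qquad \beta_k / \alpha_k \to 0, \qquad \sum_{k=0}^\infty \alpha_k \beta_k = +\infty.
\]
\State \textbf{Iteration} $k = 0, 1, \ldots$:
\State \qquad Pick $g_i^k \in G_i(y^k)$ for $i = 1, \ldots, m$, and put $g^k := g_1^k + \cdots + g_m^k$.
\State \qquad Put $d^k := g^k / \|g^k\|$ if $g^k \neq 0$, and $d^k := 0$ otherwise.
\State \qquad Pick $\lambda_k \in [0, \beta_k / \eta_k]$, where $\eta_k := \max\{\beta_k, \|g_1^k\|, \ldots, \|g_m^k\|\}$.
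\State \qquad With $\theta_k := 1 - 2\beta_k - \alpha_k \beta_k$, compute
\begin{align*}
z_0^k &:= y^k - \beta_k d^k,\\
z_i^k &:= \arg\min \Big\{ \lambda_k f_i(y^k, z) + \tfrac12 \|z - z_{i-1}^k\|^2 \ \Big|\ z \in C \Big\} \quad (i = 1, \ldots, m),\\
z^k &:= z_m^k,\\
y^{k+1} &:= (1 - \beta_k) z^k + \beta_k x^k,\\
x^{k+1} &:= \theta_k x^k + \beta_k z^k + \beta_k T(x^k) + \alpha_k \beta_k x^0.
\end{align*}
\end{algorithmic}
\end{algorithm}

One may take $\alpha_k = (k+1)^{-1/3}$ and $\beta_k = \frac16 (k+1)^{-2/3}$. In all cases $\beta_k \to 0$, $\sum_k \beta_k = +\infty$, $\theta_k \geq 1/2$ and $\theta_k \to 1$. By Lemma \ref{Standard}(ii) and convexity, the points $x^k, y^k, z^k$ are well defined and lie in $C$. The choice $\lambda_k = \beta_k / \eta_k$ gives the subproblems of \cite{ML2018}, with the first center shifted by $-\beta_k d^k$. The choice $\lambda_k = 0$ gives $z^k = P_C(y^k - \beta_k d^k)$. It is the shift that drives the convergence proof, so both choices are covered.

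For the rest of this section we assume (B1)--(B4). The first proposition does not involve the algorithm. It takes the place of weak continuity and of boundedness.

\begin{prop}\label{Angle}
\begin{itemize}[leftmargin = 0.5 in]
\item[(i)] $S = \{p \in C \mid f(y,p) \leq 0 \ \forall y \in C\}$. In particular, $S$ and $\Omega$ are closed and convex.
\item[(ii)] Let $u^n \in C$, $u^n \wto \bar x \notin S$, and $\xi^n \in G(u^n)$. Then there are $w \in C$ and $r > 0$ such that, for all large $n$,
\[
\xi^n \neq 0, \qquad f(u^n, w) < 0, \qquad \langle \xi^n, u^n - w \rangle \geq r \|\xi^n\|.
\]
\end{itemize}
\end{prop}
\begin{proof}
We start with an observation about segments. Let $\bar x \in C$ and $v \in D$ satisfy $f(\bar x, v) < 0$, and write $v_t = \bar x + t(v - \bar x)$. We claim that
\begin{equation}\label{segment}
f(v_t, \bar x) > 0 \quad \text{for arbitrarily small values of } t > 0.
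\end{equation}
Let $t' \in (0,1]$. Convexity gives $f(\bar x, v_{t'}) \leq t' f(\bar x, v) < 0$. By (B3) there is $t \in (0, t')$ with $f(v_t, v_{t'}) < 0$. With $\mu = t/t'$ we have $v_t = \mu v_{t'} + (1 - \mu) \bar x$, so
\[
0 = f(v_t, v_t) \leq \mu f(v_t, v_{t'}) + (1 - \mu) f(v_t, \bar x).
\]
Hence $f(v_t, \bar x) > 0$, which proves \eqref{segment}.

\smallskip
(i) The inclusion $\subseteq$ follows from (B2). If $\bar x \in C \setminus S$, then \eqref{segment} applies with some $v \in C$ and gives a point $v_t \in C$ with $f(v_t, \bar x) > 0$. This proves the reverse inclusion. Closedness and convexity follow from (B1) and Lemma \ref{Standard}(iii).

\smallskip
(ii) The set $C$ is weakly closed, so $\bar x \in C$. By (B1), $f(z, \cdot)$ is weakly lower semicontinuous on $C$ for every $z \in D$.

\emph{Suppose that} (B4)(a) \emph{holds.} Consider the convex set
\[
E = \{ z \in D \mid f(u^n, z) < 0 \text{ for all large } n \}.
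\]
If $z \in D$ and $f(z, \bar x) > 0$, then $f(z, u^n) > 0$ for all large $n$, and so $z \in E$ by (B2). Combining this with \eqref{segment} and the convexity of $E$, we obtain
\begin{equation}\label{ray}
v \in D,\ f(\bar x, v) < 0 \quad \implies \quad \bar x + t(v - \bar x) \in E \ \text{ for all small } t > 0.
\end{equation}

Since $\bar x \notin S$, there is $v \in C$ with $f(\bar x, v) < 0$. We move $v$ slightly towards a point of $C \cap \inte D$. By convexity of $f(\bar x, \cdot)$ the inequality persists, so we may assume that $v \in C \cap \inte D$. By \eqref{ray} there is $\tau \in (0,1]$ such that $v_t \in E$ for all $t \in (0, \tau]$. Put
\[
w = v_{\tau/2} \in C \cap E.
\]
For all large $n$ we have $f(u^n, w) < 0$, and therefore $\xi^n \neq 0$ by \eqref{subgrad}.

Now let $h \in \HH$. Since $v \in \inte D$ and $f(\bar x, \cdot)$ is convex and finite on $D$, there is $\varepsilon > 0$ with $v + \varepsilon h \in D$ and $f(\bar x, v + \varepsilon h) < 0$. Applying \eqref{ray} to $v + \varepsilon h$, we find $t \in (0, \tau)$ with $v_t + t \varepsilon h \in E$. Then, with $s = t\varepsilon / 2$,
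\[
w + s h = \tfrac12 (v_t + t \varepsilon h) + \tfrac12 v_{\tau - t} \in E.
\]
By \eqref{subgrad} it follows that $\langle \xi^n, w + sh - u^n \rangle < 0$ for all large $n$. Hence, for these $n$,
\[
t_n := \Big\langle \frac{\xi^n}{\|\xi^n\|}, u^n - w \Big\rangle \geq s \Big\langle \frac{\xi^n}{\|\xi^n\|}, h \Big\rangle.
\]
The point $w$, and hence $t_n$, does not depend on $h$. Lemma \ref{UBP} gives $\liminf_n t_n > 0$, as required.

\emph{Suppose that} (B4)(b) \emph{holds.} In the weakly upper semicontinuous case, take $w \in C$ with $f(\bar x, w) < 0$. Then $\limsup_n f(u^n, w) < 0$. In the monotone case, use (i) to take $w \in C$ with $f(w, \bar x) > 0$. Then
\[
\limsup_n f(u^n, w) \leq - \liminf_n f(w, u^n) \leq - f(w, \bar x) < 0.
\]
In both cases there is $\delta > 0$ with $\langle \xi^n, u^n - w \rangle \geq - f(u^n, w) \geq \delta$ for all large $n$. Since $\{\xi^n\}$ is bounded, the assertion follows.
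\end{proof}

We turn to the iterates. Put $K = m + 1$ and
\[
\sigma_k = \big( \|x^k - z^k\|^2 + \|x^k - T(x^k)\|^2 \big)^{1/2}.
\]

\begin{prop}\label{Descent}
\begin{itemize}[leftmargin = 0.5 in]
\item[(i)] For every $k$ we have $\|z^k - y^k\| \leq K \beta_k$ and, for every $w \in C$,
\begin{equation}\label{sweep}
\|z^k - w\|^2 \leq \|y^k - w\|^2 - 2\beta_k \langle d^k, y^k - w \rangle + 2 \lambda_k f(y^k, w) + K^2 \beta_k^2.
\end{equation}
\item[(ii)] Let $p \in \Omega$, and put
\begin{align*}
V_k &= \|x^k - p\|^2 + \|y^k - p\|^2,\\
b_k &= \|x^0 - p\|^2 - \theta_k \|x^0 - x^k\|^2 + K^2 \beta_k / \alpha_k.
\end{align*}
Then
\begin{equation}\label{lyap}
V_{k+1} \leq V_k + \alpha_k \beta_k \big( b_k - \tfrac13 V_k \big) - \tfrac12 \beta_k \sigma_k^2,
\end{equation}
and the sequences $\{x^k\}$, $\{y^k\}$, $\{z^k\}$, $\{\sigma_k\}$ are bounded.
\end{itemize}
\end{prop}
\begin{proof}
(i) Fix $k$, and put $r_i = \|z_i^k - y^k\|$ and $s_i = \|z_i^k - z_{i-1}^k\|$. By (B1),
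\[
-\lambda_k f_i(y^k, z_i^k) \leq \lambda_k \|g_i^k\| r_i \leq \beta_k r_i.
\]
So Lemma \ref{Standard}(ii) gives, for $w \in C$ and $i = 1, \ldots, m$,
\begin{equation}\label{onestep}
\|z_i^k - w\|^2 \leq \|z_{i-1}^k - w\|^2 + 2 \lambda_k f_i(y^k, w) + 2 \beta_k r_i - s_i^2.
\end{equation}
Taking $w = y^k$ and using $s_i \geq |r_i - r_{i-1}|$, we get $r_i^2 \leq r_i (r_{i-1} + \beta_k)$. Since $r_0 \leq \beta_k$, this yields $r_i \leq (i+1) \beta_k$ for all $i$. The case $i = m$ is the first assertion. Moreover,
\[
2 \beta_k r_i - s_i^2 \leq 2 \beta_k r_{i-1} + 2 \beta_k s_i - s_i^2 \leq (2i + 1) \beta_k^2.
\]
We now sum \eqref{onestep} over $i$ and use
\[
\|z_0^k - w\|^2 \leq \|y^k - w\|^2 - 2 \beta_k \langle d^k, y^k - w \rangle + \beta_k^2.
\]
As $1 + \sum_{i=1}^m (2i+1) = K^2$, we arrive at \eqref{sweep}.

\smallskip
(ii) Write $X = \|x^k - p\|^2$, $Z = \|z^k - p\|^2$, $a = \|x^k - z^k\|$ and $c = \|x^k - T(x^k)\|$. By (B2) and \eqref{subgrad} we have $f(y^k, p) \leq 0$ and $\langle d^k, y^k - p \rangle \geq 0$. Hence \eqref{sweep} gives
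\begin{equation}\label{XZ}
X + Z \leq V_k + K^2 \beta_k^2.
\end{equation}
Put $q = \|x^0 - p\|^2 - \theta_k \|x^0 - x^k\|^2$. By Lemma \ref{Standard}(i) and $\|T(x^k) - p\|^2 \leq X$,
\begin{align*}
\|y^{k+1} - p\|^2 &= (1 - \beta_k) Z + \beta_k X - \beta_k (1 - \beta_k) a^2,\\
\|x^{k+1} - p\|^2 &\leq (\theta_k + \beta_k) X + \beta_k Z + \alpha_k \beta_k q - \theta_k \beta_k (a^2 + c^2).
\end{align*}
Adding these, and using $1 - \beta_k \geq 5/6$ and $\theta_k \geq 1/2$, we obtain
\[
V_{k+1} \leq X + Z - \alpha_k \beta_k X + \alpha_k \beta_k q - \tfrac43 \beta_k a^2 - \tfrac12 \beta_k c^2.
\]
From $Z \leq 2X + 2a^2$ we get $X \geq \frac13 (X + Z) - \frac23 a^2$. Since $\alpha_k \leq 1$, it follows that
\[
V_{k+1} \leq \big( 1 - \tfrac13 \alpha_k \beta_k \big) (X + Z) + \alpha_k \beta_k q - \tfrac23 \beta_k a^2 - \tfrac12 \beta_k c^2.
\]
Together with \eqref{XZ} this proves \eqref{lyap}.

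Since $\beta_k / \alpha_k \to 0$, there is $B > 0$ with $b_k \leq B$ for all $k$. By \eqref{lyap} and induction, $V_k \leq \max\{V_0, 3B\}$. Thus $\{x^k\}$ and $\{y^k\}$ are bounded, and so are $\{z^k\}$, $\{T(x^k)\}$ and $\{\sigma_k\}$.
\end{proof}

A small value of $\sigma_k$ at a single step says nothing about $(EP)$, so we group the steps into blocks. Let $k_0 = 0$, and let $k_{j+1}$ be the least integer such that $\sum_{k = k_j}^{k_{j+1} - 1} \beta_k \geq 1$. Put
\[
I_j = \{k_j, \ldots, k_{j+1} - 1\}, \qquad \Gamma_j = \sum_{k \in I_j} \alpha_k \beta_k, \qquad \Delta_j = \sum_{k \in I_j} \beta_k \sigma_k^2.
\]
The conditions on the parameters give
\begin{equation}\label{blocks}
1 \leq \sum_{k \in I_j} \beta_k \leq 2, \qquad \sum_{k \in I_j} \beta_k^2 \to 0, \qquad \Gamma_j \to 0, \qquad \sum_{j=0}^\infty \Gamma_j = +\infty,
\end{equation}
and the Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
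\sum_{k \in I_j} \beta_k \sigma_k \leq \sqrt{2 \Delta_j}.
\end{equation}

\begin{prop}\label{Cluster}
Let $\Omega \neq \emptyset$. Let $J$ be an infinite set of indices along which $\Delta_j \to 0$ and $x^{k_j} \wto \bar x$. Then $\bar x \in \Omega$ and, along $J$,
\begin{equation}\label{still}
\max_{k_j \leq k \leq k_{j+1}} \big( \|x^k - x^{k_j}\| + \|y^k - x^{k_j}\| \big) \to 0.
\end{equation}
\end{prop}
\begin{proof}
All limits in $j$ are taken along $J$. We first prove \eqref{still}. The update of $x^k$ gives
\[
\|x^{k+1} - x^k\| \leq 2 \beta_k \sigma_k + \alpha_k \beta_k \|x^0 - x^k\|.
\]
By \eqref{blocks}, \eqref{CS} and boundedness, the sum of the right-hand side over $I_j$ tends to $0$. This settles the first term in \eqref{still}.

For $k_j \leq k \leq k_{j+1}$ put $\rho_k = \|y^k - x^{k_j}\|$, the index $j$ being understood. Since $\rho_k \leq K \beta_k + \sigma_k + \|x^k - x^{k_j}\|$, we have
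\[
\varepsilon_j := \sum_{k \in I_j} \beta_k \rho_k \to 0, \qquad \min_{k \in I_j} \rho_k \leq \varepsilon_j.
\]
Also $\|y^{k+1} - y^k\| \leq (K + \sigma_k) \beta_k \leq L \beta_k$ for some constant $L$. Hence $|\rho_{k+1}^2 - \rho_k^2| \leq 2 L \beta_k \rho_k + L^2 \beta_k^2$ for $k \in I_j$, and
\[
\max_{k_j \leq k \leq k_{j+1}} \rho_k^2 \leq \varepsilon_j^2 + 2 L \varepsilon_j + L^2 \sum_{k \in I_j} \beta_k^2 \to 0.
\]
This proves \eqref{still}.

Next, each $I_j$ contains an index $l_j$ with $\sigma_{l_j}^2 \leq \Delta_j$. Then $\|x^{l_j} - T(x^{l_j})\| \to 0$, and $x^{l_j} \wto \bar x$ by \eqref{still}. So $\bar x \in \Fix(T)$ by Lemma \ref{Standard}(iii).

Finally, suppose that $\bar x \notin S$. By \eqref{still}, the subsequence of $\{y^k\}$ indexed by $\bigcup_{j \in J} I_j$ converges weakly to $\bar x$. We apply Proposition \ref{Angle}(ii) to this subsequence and the vectors $g^k$. It gives $w \in C$ and $r > 0$ such that
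\[
f(y^k, w) < 0 \quad \text{and} \quad \langle d^k, y^k - w \rangle \geq r
\]
for all $k \in I_j$ and all large $j \in J$. Let $L'$ be an upper bound for $\|y^{k+1} - w\| + \|z^k - w\|$. Since $\|y^{k+1} - z^k\| \leq \beta_k \sigma_k$, inequality \eqref{sweep} gives, for these $k$,
\[
\|y^{k+1} - w\|^2 \leq \|y^k - w\|^2 - 2 r \beta_k + K^2 \beta_k^2 + L' \beta_k \sigma_k.
\]
Summing over $I_j$, we obtain
\[
2r \leq \|y^{k_j} - w\|^2 - \|y^{k_{j+1}} - w\|^2 + K^2 \sum_{k \in I_j} \beta_k^2 + L' \sqrt{2 \Delta_j}.
\]
By \eqref{still} we have $\|y^{k_{j+1}} - y^{k_j}\| \to 0$, so the right-hand side tends to $0$. This contradiction shows that $\bar x \in S$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{Main}
Let $T : C \to C$ be nonexpansive, let \emph{(B1)--(B4)} hold, and suppose that $(P)$ has a solution. Then the sequences $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ of Algorithm \ref{Alg} converge in norm to $P_\Omega(x^0)$.
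\end{thm}
\begin{proof}
By Proposition \ref{Angle}(i), the point $p = P_\Omega(x^0)$ is well defined. We use Proposition \ref{Descent}(ii) with this $p$. Let $B > 0$ be an upper bound for $\{b_k\}$, and put $W_j = V_{k_j}$. Summing \eqref{lyap} gives
\begin{equation}\label{blocklyap}
W_{j+1} \leq W_j + \sum_{k \in I_j} \alpha_k \beta_k \big( b_k - \tfrac13 V_k \big) - \tfrac12 \Delta_j
\end{equation}
and
\begin{equation}\label{inblock}
V_k \leq W_j + B \Gamma_j \quad \text{for } k_j \leq k \leq k_{j+1}.
\end{equation}

Fix $\varepsilon > 0$. We claim that, for all large $j$,
\begin{equation}\label{claim}
W_j \geq \varepsilon \quad \implies \quad W_{j+1} \leq W_j - \tfrac16 \varepsilon \Gamma_j.
\end{equation}
Suppose not. Then there is an infinite set $J$ of indices with $W_j \geq \varepsilon$ and $W_{j+1} > W_j - \frac16 \varepsilon \Gamma_j$. For $j \in J$, inequality \eqref{blocklyap} gives $\frac12 \Delta_j \leq (B + \varepsilon/6) \Gamma_j$, so $\Delta_j \to 0$ along $J$. Passing to an infinite subset of $J$, we may assume that $x^{k_j} \wto \bar x$. By Proposition \ref{Cluster}, $\bar x \in \Omega$ and \eqref{still} holds.

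From \eqref{still} and boundedness we get $\max_{k \in I_j} |V_k - W_j| \to 0$ along $J$. Using also $\theta_k \to 1$, $\beta_k / \alpha_k \to 0$ and the weak lower semicontinuity of the norm, we get
\[
\limsup_{j \in J} \ \max_{k \in I_j} b_k \leq \|x^0 - p\|^2 - \|x^0 - \bar x\|^2 \leq 0,
\]
where the last inequality holds because $p = P_\Omega(x^0)$ and $\bar x \in \Omega$. Therefore $b_k - \frac13 V_k \leq -\varepsilon / 6$ for all $k \in I_j$ and all large $j \in J$. Then \eqref{blocklyap} gives $W_{j+1} \leq W_j - \frac16 \varepsilon \Gamma_j$, contrary to the choice of $J$. This proves \eqref{claim}.

Choose $j_0$ such that \eqref{claim} holds and $B \Gamma_j \leq \varepsilon$ for all $j \geq j_0$. Since $\sum_j \Gamma_j = +\infty$ and $W_j \geq 0$, there is $j_1 \geq j_0$ with $W_{j_1} < \varepsilon$. Let $j \geq j_1$. If $W_j < \varepsilon$, then $W_{j+1} \leq 2 \varepsilon$ by \eqref{inblock}. Otherwise $W_{j+1} \leq W_j$ by \eqref{claim}. By induction, $W_j \leq 2 \varepsilon$ for all $j \geq j_1$, and \eqref{inblock} gives $V_k \leq 3 \varepsilon$ for all $k \geq k_{j_1}$.

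Thus $V_k \to 0$, that is, $x^k \to p$ and $y^k \to p$. Finally, $z^k \to p$ because $\|z^k - y^k\| \leq K \beta_k$.
\end{proof}

\begin{rem}\label{RemML}
The algorithm of \cite{ML2018} needs both paramonotonicity and bounded subgradients. Let $C = \HH$, let $T$ be the identity, and let $f_i(x,y) = \langle F_i(x), y - x \rangle$. That algorithm then reads
\[
x^{k+1} = x^k - \gamma \lambda_k (F_1 + F_2)(x^k), \qquad \lambda_k = \frac{\beta_k}{\max\{\beta_k, \|F_1(x^k)\|, \|F_2(x^k)\|\}},
\]
with $\gamma \in (0,1)$, and $\beta_k = 1/(k+1)$ is an admissible choice.

If $F_1$ is the rotation of $\R^2$ by a right angle and $F_2 = 0$, then $\|x^{k+1}\| \geq \|x^k\|$, although $0$ is the only solution.

Next let $\HH = \R$. Put $q(x) = x/(x-1)$ for $x > 1$ and $q(x) = 0$ otherwise, and take $F_1(x) = x + q(x)$ and $F_2(x) = -q(x)$. Then $f(x,y) = x(y-x)$, the only solution is $0$, and all the stated hypotheses of \cite[Theorem 1]{ML2018} hold. However, $x^k > 1$ implies $\lambda_k x^k \leq \beta_k (x^k - 1)$, and hence $x^{k+1} > 1$. Starting from $x^0 = 2$, the iterates do not converge to $0$.

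Theorem \ref{Main} applies to both examples.
\end{rem}

\begin{rem}\label{RemSign}
Assumption (B3) cannot be deleted, whatever deterministic method is used. Let $C = D = \R^2$, $m = 1$, and let $T$ be the identity. For $a \in \R^2$ put $f_a(x,y) = \langle F_a(x), y - x \rangle$, where
\[
F_a(x) = \begin{cases} (\sgn(x_1 - a_1), 0) & \text{if } x_1 \neq a_1,\\ (0, \sgn(x_2 - a_2)) & \text{if } x_1 = a_1, \end{cases}
\]
and $\sgn 0 = 0$. The only solution is $a$. Put $\varphi(x) = (|x_1 - a_1|, 0)$ in the first case and $\varphi(x) = (0, |x_2 - a_2|)$ in the second. In the lexicographic order, $f_a(x,y) \geq 0$ implies $\varphi(y) \geq \varphi(x)$, and $f_a(x,y) > 0$ implies $\varphi(y) > \varphi(x)$. So $f_a$ is pseudo-monotone, and (B1), (B2), (B4) hold.

Consider a deterministic method which queries points $x$ and receives the whole function $f_a(x, \cdot)$, making finitely many queries per iterate. Each query has at most five possible answers. Hence the points that can ever be queried, over all $a$, form a countable set. Choose $a_1$ different from the first coordinates of all these points. Then the answers, and hence the iterates, do not depend on $a_2$. The iterates therefore converge to $a$ for at most one value of $a_2$.
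\end{rem}

\begin{rem}\label{RemAbstract}
When $\lambda_k = 0$, the iteration is
\begin{equation}\label{projform}
\begin{aligned}
z^k &= P_C(y^k - \beta_k d^k),\\
y^{k+1} &= (1 - \beta_k) z^k + \beta_k x^k,\\
x^{k+1} &= \theta_k x^k + \beta_k z^k + \beta_k T(x^k) + \alpha_k \beta_k x^0.
\end{aligned}
\end{equation}
Since $P_C$ is nonexpansive, Proposition \ref{Descent}(i) then holds, without the term in $f$, for any vectors with $\|d^k\| \leq 1$. The rest of the proof uses only that $S$ is a closed convex subset of $C$ with the following two properties.
\begin{itemize}[leftmargin = 0.5 in]
\item[(C1)] $\langle d^k, y^k - p \rangle \geq 0$ for all $k$ and all $p \in S$.
\item[(C2)] If a subsequence $\{y^{l_n}\}$ converges weakly to a point outside $S$, then $\liminf_n \langle d^{l_n}, y^{l_n} - w \rangle > 0$ for some $w \in C$.
\end{itemize}
For any such set $S$ that meets $\Fix(T)$, the iterates \eqref{projform} therefore converge in norm to $P_{S \cap \Fix(T)}(x^0)$.
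\end{rem}

\section{Applications}\label{SecAppl}

First let $T_1, \ldots, T_N : C \to C$ be nonexpansive mappings with a common fixed point in $S$. Take $T = \sum_l \mu_l T_l$ with $\mu_l > 0$ and $\sum_l \mu_l = 1$. Then $\Fix(T) = \bigcap_l \Fix(T_l)$ by \cite[Proposition 4.34]{BC2011}. So Algorithm \ref{Alg} converges in norm to the point of $S \cap \bigcap_l \Fix(T_l)$ nearest to $x^0$, and the values $T_l(x^k)$ can be computed independently of each other. The $T_l$ may be, for instance, projections or resolvents of maximal monotone operators that map $C$ into itself.

Next we consider the variational inequality
\begin{equation*}
\text{Find } x \in C \text{ such that } \langle F(x), y - x \rangle \geq 0 \text{ for all } y \in C. \tag{$VI$}
\end{equation*}
The operator $F : D \to \HH$ is quasimonotone if, for $y, z \in D$, $\langle F(z), y - z \rangle > 0$ implies $\langle F(y), y - z \rangle \geq 0$. The set of Minty solutions
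\[
M = \{ p \in C \mid \langle F(y), y - p \rangle \geq 0 \ \forall y \in C \}
\]
is closed and convex. If $F$ is hemicontinuous, every $p \in M$ solves $(VI)$, as one sees by replacing $y$ with $p + t(y-p)$ and letting $t \downarrow 0$. In contrast with \cite{LY2020}, the next result needs neither Lipschitz continuity nor sequential weak continuity, and the convergence is strong.

\begin{cor}
Let $D \supseteq C$ be convex with $C \cap \inte D \neq \emptyset$. Let $F : D \to \HH$ be quasimonotone and hemicontinuous, and let $M \neq \emptyset$. Run \eqref{projform} with $T$ the identity and $d^k = F(y^k) / \|F(y^k)\|$, stopping if $F(y^k) = 0$. Then either the method stops at a solution $y^k$ of $(VI)$, or $\{x^k\}$ converges in norm to the solution $P_M(x^0)$.
\end{cor}
\begin{proof}
A zero of $F$ in $C$ solves $(VI)$, so suppose that the method does not stop. We apply Remark \ref{RemAbstract} with $M$ in the role of $S$. Property (C1) is immediate.

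To check (C2), let $y^{l_n} \wto \bar x \notin M$. The function $\psi(z) = \langle F(z), \bar x - z \rangle$ is continuous on every segment in $D$, and it is positive at some point of $C$. Moving this point slightly towards a point of $C \cap \inte D$, we find $w \in C \cap \inte D$ with $\psi(w) > 0$. Given $h \in \HH$, choose $s > 0$ such that $z = w + sh$ lies in $D$ and $\psi(z) > 0$. Then $\langle F(z), y^{l_n} - z \rangle > 0$ for all large $n$. For these $n$, quasimonotonicity gives
\[
\langle d^{l_n}, y^{l_n} - w \rangle \geq s \langle d^{l_n}, h \rangle.
\]
Now (C2) follows from Lemma \ref{UBP}.
\end{proof}

Finally, convexity in the second variable can be relaxed. Call a function $\varphi$ semistrictly quasiconvex if it is quasiconvex and $\varphi(a) < \varphi(b)$ implies $\varphi((1-t)a + tb) < \varphi(b)$ for all $t \in (0,1)$. The quotient of a convex function by a positive affine function is an example. Every such $\varphi$ satisfies
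\begin{equation}\label{ssq}
\varphi(a) < 0,\ \varphi(b) \leq 0 \quad \implies \quad \varphi((1-t)a + tb) < 0 \quad \forall t \in [0,1).
\end{equation}
Yen and Muu \cite{YM2019} treated quasiconvex bifunctions in $\R^n$ under paramonotonicity and joint upper semicontinuity. For continuous semistrictly quasiconvex $f(x, \cdot)$ we can dispense with these two assumptions and with finite dimension.

\begin{cor}
Let $f : D \times D \to \R$ vanish on the diagonal and satisfy \emph{(B2)}, \emph{(B3)} and \emph{(B4)(a)}. Let $f(x, \cdot)$ be continuous and semistrictly quasiconvex on $D$ for each $x \in D$, and let $\Omega \neq \emptyset$. Put $\Lambda_k = \{z \in D \mid f(y^k, z) < 0\}$. In \eqref{projform}, take $d^k = 0$ if $\Lambda_k = \emptyset$, and otherwise take a unit vector $d^k$ with $\langle d^k, z - y^k \rangle \leq 0$ for all $z \in \Lambda_k$. Then $\{x^k\}$ converges in norm to $P_\Omega(x^0)$.
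\end{cor}
\begin{proof}
If $\Lambda_k$ is nonempty, it is a convex set which does not contain $y^k$, and it has an interior point by continuity and (B4)(a). So $d^k$ exists by the separation theorem.

We go through the proof of Proposition \ref{Angle} in case (a). In the proof of \eqref{segment}, both $f(\bar x, v_{t'}) < 0$ and $f(v_t, \bar x) > 0$ follow from \eqref{ssq}. Quasiconvexity and continuity make $f(z, \cdot)$ weakly lower semicontinuous on $C$, make $S$ closed and convex, and make $E$ convex. The two small perturbations of $v$ preserve $f(\bar x, v) < 0$ by continuity. Inequality \eqref{subgrad} was used only to show that $f(y^k, z) < 0$ implies $\|d^k\| = 1$ and $\langle d^k, z - y^k \rangle \leq 0$, and this now holds by the choice of $d^k$. Hence (C2) holds.

For (C1), let $p \in S$; we may assume that there is some $z \in \Lambda_k$. Since $f(y^k, p) \leq 0$, \eqref{ssq} gives $(1-t) z + t p \in \Lambda_k$ for all $t \in [0,1)$. Letting $t \uparrow 1$ yields $\langle d^k, y^k - p \rangle \geq 0$. The conclusion follows from Remark \ref{RemAbstract}.
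\end{proof}

\section{Conclusion}\label{SecConcl}

Adding a normalized shift, a second coupled point and an anchor to the splitting method of \cite{ML2018} gives norm convergence to the nearest solution, without paramonotonicity and without further subproblems. Under the interiority condition (B4)(a), upper sign continuity replaces weak upper semicontinuity, and the subgradients may be unbounded. Without interiority we still use (B4)(b), and we do not know whether a method of the same cost can do without (B4) altogether. Our results are qualitative and give no rate of convergence.

\end{document}
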